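\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{D_{KL}}

\begin{document}

\title{Overspecified EM and $k$-Means Converge Globally to the Regular Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Global Convergence to the Regular Simplex}
\institute{}
\maketitle

\begin{abstract}
We study the EM algorithm for a mixture of $k$ spherical Gaussians with unconstrained means, when the data come from the single Gaussian $\cN(0,I)$ in dimension $d\ge k-1$. Earlier work obtained fast local convergence by tying the means to the vertices of a regular simplex. We prove that the algorithm finds the simplex by itself. With equal weights and any fixed component variance $\tau<1$, population EM converges exponentially fast to a centered regular simplex from \emph{every} affinely independent initialization, and the likelihood has no other local maximizer. The same holds for Lloyd's $k$-means algorithm, which is the case $\tau=0$. At $\tau=1$ the simplex shrinks like $t^{-1/2}$, and the Kullback--Leibler divergence is asymptotic to $(k-1)/(16t^2)$ for all choices of weights. We also give a finite-sample guarantee. The proof views an EM step as multiplication by a graph Laplacian and bounds its effective resistances using Pr\'ekopa's theorem. The bound shows that, near any other fixed point, each step expands the volume spanned by the means.
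\end{abstract}

\section{Introduction and Main Results}\label{sec:intro}

Suppose that the observations $Z_1,\dots,Z_n$ are independent copies of $Z\sim\cN(0,I)$ in $\R^d$, and that we model them by the overspecified mixture
\[
\mathcal G(\mu)=\pi_1\cdot\cN(\mu_1,\tau I)+\dots+\pi_k\cdot\cN(\mu_k,\tau I),\qquad 2\le k\le d+1 .
\]
The weights $\pi_j>0$ and the variance $\tau>0$ are fixed. The centers $\mu_j$ are free, and we collect them as the rows of $\mu\in\R^{k\times d}$. Put
\[
\varphi_j(x)=e^{-\|x-\mu_j\|^2/(2\tau)},\qquad w_j(x)=\frac{\pi_j\varphi_j(x)}{\sum_l\pi_l\varphi_l(x)} .
\]
The population version of the EM algorithm \cite{dlr} is the iteration $\mu^{t+1}=M(\mu^t)$, which increases the objective $F$, where
\begin{equation}\label{eq:em}
M_j(\mu)=\frac{\E[w_j(Z)Z]}{\E[w_j(Z)]},\qquad F(\mu)=\tau\,\E\log\sum_j\pi_j\varphi_j(Z).
\end{equation}
Up to an additive constant, $F$ equals $-\tau\kl[\cN(0,I)\,\|\,\mathcal G(\mu)]$. We also allow $\tau=0$. Then $w_j$ is the indicator of the Voronoi cell $V_j$ of $\mu_j$, the objective is $F(\mu)=-\frac12\E\min_j\|Z-\mu_j\|^2$, and the iteration is Lloyd's $k$-means algorithm \cite{lloyd}.

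Assylbekov, Legg and Pak \cite{alp} considered $\tau=1$ with the centers \emph{constrained} to form a regular simplex. Under a Fourier condition on the weights, they proved exponential convergence from small initializations. They motivated the constraint by showing that a regular simplex is a fixed point of Lloyd's algorithm, and by observing that $k$-means returns a nearly regular triangle or tetrahedron in simulations. There are other fixed points, however, such as collinear configurations and regular polygons. Moreover, EM with three or more components can in general be trapped at bad local maxima \cite{jin16}. This leads us to ask:
\begin{center}
\emph{If the centers are unconstrained and start far from any symmetric configuration, do EM and $k$-means still arrive at the regular simplex?}
\end{center}
They do, for every $k\le d+1$, and we determine the basin of attraction exactly.

\begin{theorem}\label{thm:main}
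Let $2\le k\le d+1$, $0\le\tau<1$ and $\pi_j=1/k$. There is $\rho=\rho(k,\tau)>0$ such that the set $\cS$ of regular simplices with center $0$ and circumradius $\rho$ has the following properties.
\begin{enumerate}
\item[(a)] The local maximizers of $F$, the global maximizers of $F$, and the affinely independent fixed points of $M$ are all exactly the elements of $\cS$.
\item[(b)] There is $\kappa\in(0,1)$ such that, for every affinely independent $\mu^0$, there are $\mu^\infty\in\cS$ and $C<\infty$ with
\[
\|\mu^t-\mu^\infty\|\le C\kappa^t,\qquad \max F-F(\mu^t)\le C\kappa^{2t}\qquad(t\ge0).
\]
No affinely dependent initialization converges to $\cS$.
\end{enumerate}
\end{theorem}

Centers drawn independently from any density are almost surely affinely independent, so part (b) covers random initialization.

For $\tau<1$ the components are too narrow to reproduce the data distribution, and the optimal centers stay apart. At $\tau=1$, the variance used in \cite{alp}, they collapse to the origin. The simplex then appears as their limiting shape.

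\begin{theorem}\label{thm:critical}
Let $2\le k\le d+1$ and $\tau=1$. Let the weights be arbitrary and put $\Pi=\diag(\pi)$. For every affinely independent $\mu^0$, the rescaled iterates $\sqrt{2t}\,\mu^t$ converge to a configuration with Gram matrix $\Pi^{-1}-\one\one^\top$. For equal weights this is a centered regular simplex. For all weights,
\[
\kl[\cN(0,I)\,\|\,\mathcal G(\mu^t)]=\frac{k-1+o(1)}{16\,t^2}.
\]
\end{theorem}

Thus the exponential rate in \cite{alp} depends on keeping the centers tied. Once the vertices move freely, no choice of weights changes even the leading constant.

The sample-based algorithm $\hat\mu^{t+1}=M_n(\hat\mu^t)$ replaces both expectations in $M_j$ by sample averages. It inherits the global guarantee.

\begin{theorem}\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, let $\mathcal K$ be a compact set of affinely independent configurations. There is $C=C(k,d,\tau,\mathcal K)$ such that the following holds for $\delta\in(0,1)$ and $n\ge C\log(2/\delta)$, with probability at least $1-\delta$. For all $\hat\mu^0\in\mathcal K$ and all $t\ge C\log n$,
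\[
\dist(\hat\mu^t,\cS)\le C\sqrt{\frac{\log(2/\delta)}{n}},\qquad \max F-F(\hat\mu^t)\le C\,\frac{\log(2/\delta)}{n}.
\]
\end{theorem}

In summary, the contributions of this paper are these:
\begin{itemize}
\item We prove global exponential convergence of unmodified EM and Lloyd iterations on Gaussian data, and the absence of spurious local optima, for all $k\le d+1$ and $0\le\tau<1$.
\item We prove a sharp effective-resistance inequality at all fixed points. It shows that the volume of the simplex grows near every suboptimal fixed point, which is why we can treat every nondegenerate initialization and not only almost every one.
\item We find the limiting shape and exact rate at $\tau=1$, and give a finite-sample bound that is uniform over initializations.
\end{itemize}
The constants $C$ and $\kappa$ are not explicit. We do not treat learned weights, or unequal weights when $\tau<1$.

\paragraph{Notation.}
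We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\phi$ for the standard Gaussian density, $e_j$ for the coordinate vectors of $\R^k$, and $\one=\sum_je_j$. Functions inside an expectation are evaluated at $Z$. We put $p_j=\E[w_j]$ and $P=\diag(p)$. The domain $\Omega$ of $M$ is $\R^{k\times d}$ if $\tau>0$, and the set of configurations with distinct centers if $\tau=0$. Voronoi cells are closed; in $M_n$, ties go to the smallest index. Weights are equal except in Theorem~\ref{thm:critical} and Lemmas~\ref{lem:basic} and~\ref{lem:compact}.

\subsection*{Related Work}

Global convergence of EM is known for two balanced components \cite{xhm,dtz} and, with free weights, on the line \cite{univariate}. In the overspecified setting, Dwivedi et al.\ \cite{dwivedi} determined the rates for two symmetric components. Xu, Fazel and Du \cite{xfd} proved a global $O(t^{-1/2})$ bound in KL divergence for gradient EM with $k$ components and $\tau=1$. Zhou et al.\ \cite{zhou} treated well-separated mixtures, and Wang et al.\ \cite{wcf} obtained local linear rates with modified gradient methods. The case $\tau<1$ is the soft clustering used in deterministic annealing \cite{rose}. Balanov et al.\ \cite{balanov} showed that, on pure noise, EM and $k$-means produce estimates correlated with their initialization.

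In one dimension, a log-concave density has a unique stationary quantizer \cite{trushkin}, and Kieffer \cite{kieffer} proved exponential convergence of Lloyd's algorithm. In higher dimensions, the general convergence theorems \cite{ejr,pagesyu,portales} concern convergence to stationary configurations and do not identify the limit. Gray and Karnin \cite{gray} found numerically that Gaussian quantizers can have several local optima. In very high dimension the sample-based algorithm can stall at its initial partition \cite{lederman}; Theorem~\ref{thm:sample} keeps $d$ fixed.

Tarpey \cite{tarpey} conjectured that the regular simplex is the global $k$-means optimum for $k=d+1$. Gou and Long \cite{goulong} proved the case $k=3$ with computer assistance. For centers of equal norm, global optimality is the simplex mean width conjecture, proved by Mulgund \cite{mulgund1}. These results do not address local optima or dynamics.

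The closest precedents for our method are \cite{mulgund2} and, especially, the proof of the spherical cap conjecture by Jin, Li, Tan and Wang \cite{caps}. Both derive a semidefinite condition at an extremal configuration and combine it with a Brunn--Minkowski type inequality. The latter compares two facets at a time and deduces a reflection symmetry from the equality case. Lemma~\ref{lem:rigid} has the same outline. Our comparison uses a different construction, which handles unequal norms and soft assignments and gives information at unstable fixed points as well.

\section{The Simplex and $k$-means}\label{sec:kmeans}

On centered regular simplices the operator $M$ acts by scaling. This determines the radius in Theorem~\ref{thm:main}. The proof is in Appendix~\ref{app:radius}.

\begin{proposition}\label{prop:radius}
Let $0\le\tau<1$. If $\mu$ is a centered regular simplex of circumradius $\varrho>0$, then $M(\mu)=\gamma(\varrho)\mu$, where $\gamma$ is smooth and $\gamma'<0$. The equation $\gamma(\rho)=1$ has exactly one solution. For $\tau=0$ it is
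\[
\rho=\sqrt{\frac{k}{k-1}}\;\E\max_{j\le k}\xi_j,\qquad \xi\sim\cN(0,I_k).
\]
\end{proposition}

For $\tau=0$, the existence of this fixed point is \cite[Proposition~1]{alp}.\footnote{The radius given in the proof there is $\E\|Z\|$. It should be multiplied by the length of the mean of $Z/\|Z\|$ over a cell, which is less than $1$ when $d\ge2$.} Theorem~\ref{thm:main} shows that it is what a population $k$-means initializer actually returns.

\begin{corollary}
Let $2\le k\le d+1$. Every local minimizer of $\E\min_j\|Z-\mu_j\|^2$ is a centered regular simplex, with value $d-\frac{k}{k-1}(\E\max_j\xi_j)^2$. Lloyd's algorithm converges to such a minimizer exponentially fast from every affinely independent start.
\end{corollary}

The special case of global minimizers with $k=d+1$ is Tarpey's conjecture.

\section{Population-Level Analysis}\label{sec:pop}

To each $\mu\in\Omega$ we attach a weighted graph on $\{1,\dots,k\}$, with edge weights
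\[
\ell_{ij}=\frac{\E[w_iw_j]}{\tau}\quad(\tau>0),\qquad
\ell_{ij}=\frac{1}{\|\mu_i-\mu_j\|}\int_{V_i\cap V_j}\phi\,d\mathcal H^{d-1}\quad(\tau=0).
\]
Let $L=L(\mu)$ be its Laplacian, so that $f^\top Lf=\sum_{i<j}\ell_{ij}(f_i-f_j)^2$. For $\tau>0$ this equals $\tau^{-1}\E[\Var_w f]$, where $\Var_wf$ is the variance of $f_j$ when $j$ has law $w(Z)$. The next two lemmas hold for any weights and are proved in Appendix~\ref{app:em}.

\begin{lemma}\label{lem:basic}
The matrices $L$ and $P$ are continuous on $\Omega$, $\ker L=\R\one$, and
\begin{equation}\label{eq:linear}
M(\mu)=P^{-1}L\mu\in\Omega,\qquad \nabla F(\mu)=(L-P)\mu .
\end{equation}
For every $\mu'\in\R^{k\times d}$,
\begin{equation}\label{eq:ascent}
F(\mu')-F(\mu)\ge\frac12\sum_jp_j\big(\|M_j(\mu)-\mu_j\|^2-\|M_j(\mu)-\mu_j'\|^2\big).
\end{equation}
For fixed distinct centers, $L$ and $w(x)$ (for almost every $x$) converge as $\tau\downarrow0$ to their values at $\tau=0$.
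\end{lemma}

\begin{lemma}\label{lem:compact}
Every orbit of $M$ stays in a compact subset of $\Omega$, and all its limit points are fixed points.
\end{lemma}

The matrix $P^{-1}L$ annihilates $\one$ and has $k-1$ positive eigenvalues $\lambda_1,\dots,\lambda_{k-1}$. Their product $J(\mu)$ is the determinant of the map induced on $\R^k/\R\one$, and is continuous on $\Omega$. Let $\vol(\mu)$ be the $(k-1)$-dimensional volume of the convex hull of the centers. By \eqref{eq:linear}, the matrix of edge vectors $\mu_j-\mu_k$ is multiplied at each step by the matrix of this induced map. Hence
\begin{equation}\label{eq:vol}
\vol(M(\mu))=J(\mu)\vol(\mu).
\end{equation}
The central result of the paper is a lower bound on this factor.

\begin{lemma}[Volume Inequality]\label{lem:volume}
Let $0\le\tau<1$. Every fixed point $\mu\in\Omega\setminus\cS$ satisfies $J(\mu)>1$.
\end{lemma}

We prove it in Section~\ref{app:volume}. The rate of convergence comes from the following local statement, proved in Appendix~\ref{app:local}.

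\begin{lemma}[Local Contraction]\label{lem:local}
Let $0\le\tau<1$. The function $F$ is smooth near $\cS$. There are $\varepsilon_0>0$ and $\kappa\in(0,1)$ such that $\|M(\mu)-\nu\|\le\kappa\|\mu-\nu\|$ whenever $\dist(\mu,\cS)\le\varepsilon_0$ and $\nu$ is a point of $\cS$ nearest to $\mu$.
\end{lemma}

The proof of Lemma~\ref{lem:local} uses part (a) of Theorem~\ref{thm:main}, which we establish without it.

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\mu^0$ be affinely independent, so that $\vol(\mu^t)>0$ for all $t$. Suppose that no limit point of the orbit lies in $\cS$. Lemmas~\ref{lem:compact} and~\ref{lem:volume} then give $\liminf_tJ(\mu^t)>1$. By \eqref{eq:vol} the volume tends to infinity, although the orbit is bounded. So the orbit has a limit point in $\cS$.

(a) The set $\cS$ is a single orbit of the orthogonal group, so $F$ takes one value $F_*$ on it. By \eqref{eq:ascent}, $F$ does not decrease along EM, and thus $F(\mu^0)\le F_*$. Affinely independent configurations are dense, so $F_*=\max F$.

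An affinely independent fixed point has $J=1$ by \eqref{eq:vol}, and therefore lies in $\cS$. Conversely, the elements of $\cS$ are fixed by Proposition~\ref{prop:radius}.

Let $\mu$ be a local maximizer. It lies in $\Omega$, because for $\tau=0$ moving a repeated center slightly increases $F$. By \eqref{eq:linear} it is a fixed point, and $p^\top\mu=\one^\top L\mu=0$. Suppose that $\mu\notin\cS$. Then the centers are affinely dependent and their affine hull contains $0$, so they span a subspace of dimension at most $k-2<d$. Let $v$ be a unit vector orthogonal to it. Since $J(\mu)>1$, some $f$ satisfies $f^\top(L-P)f>0$. Along $\mu(\varepsilon)=\mu+\varepsilon fv^\top$, formula \eqref{eq:linear} gives
\[
\frac{d}{d\varepsilon}F(\mu(\varepsilon))=\varepsilon\,f^\top\big(L(\mu(\varepsilon))-P(\mu(\varepsilon))\big)f>0
\]
for small $\varepsilon>0$, a contradiction.

(b) The orbit comes within $\varepsilon_0$ of $\cS$. From then on, Lemma~\ref{lem:local} gives $\dist(\mu^{t+1},\cS)\le\kappa\dist(\mu^t,\cS)$ and $\|\mu^{t+1}-\mu^t\|\le2\dist(\mu^t,\cS)$. This proves the first bound. The second follows because $F$ is smooth near $\cS$ and $\nabla F=0$ on $\cS$. Finally, if $\vol(\mu^0)=0$, then $\vol(\mu^t)=0$ for all $t$, so the orbit stays away from $\cS$. \qed
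\end{proof}

\begin{proof}[of Theorem~\ref{thm:critical}]
For $\tau=1$ we have $P-L=\E[ww^\top]$. At a fixed point,
$\E\|\sum_jw_j\mu_j\|^2=\tr\mu^\top(P-L)\mu=0$, so $\sum_jw_j(x)\mu_j$ vanishes identically. Its Jacobian in $x$ is the covariance of the centers under $w(x)$. Hence all centers coincide, and they equal $0$. By Lemma~\ref{lem:compact}, $\mu^t\to0$.

Choose $B\in\R^{(k-1)\times k}$ with $B^\top B=\Pi-\pi\pi^\top$. Then $\ker B=\R\one$ and $B\Pi^{-1}B^\top=I$. Put $X=B\mu$ and $\bar\mu=\mu^\top\pi$, so that $\mu=\one\bar\mu^\top+\Pi^{-1}B^\top X$. Taylor's formula gives $w(Z)=\pi+B^\top XZ+O(\|\mu\|^2)$ in $L^2$. Since $\Cov(w)\one=0$, it follows that
\[
p=\pi+O(\|\mu\|^2),\qquad \Cov(w)=B^\top\big(XX^\top+O(\|\mu\|^3)\big)B .
\]
The identity $p(\mu^t)^\top\mu^{t+1}=0$ gives $\|\bar\mu^{t+1}\|\le C\|\mu^t\|^2\|\mu^{t+1}\|$. In particular $\|\mu^t\|=O(\|X_t\|)$. Substituting $L=P-pp^\top-\Cov(w)$ into \eqref{eq:linear}, we obtain
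\begin{equation}\label{eq:X}
X_{t+1}=\big(I+O(\|X_t\|^3)\big)(I-X_tX_t^\top)X_t .
\end{equation}
The $k-1$ eigenvalues of $X_tX_t^\top$ are positive by \eqref{eq:vol}. Let $u_t$ be the reciprocal of the $i$-th largest. For large $t$, \eqref{eq:X} gives
\[
u_{t+1}=\big(u_t+2+O(\|X_t\|^2)\big)\big(1+O(\|X_t\|^3)\big).
\]
For $i=1$ this yields $u_{t+1}-u_t\to2$, so $\|X_t\|=O(t^{-1/2})$. The multiplicative errors are therefore summable. For every $i$ we get first $u_t=O(t)$, and then $u_{t+1}-u_t=2+O(t^{-1/2})$. Thus
\[
X_tX_t^\top=\frac{1}{2t}I+O(t^{-3/2}),\qquad\bar\mu^t=O(t^{-3/2}).
\]
Now \eqref{eq:X} reads $\sqrt{t+1}\,X_{t+1}=(I+O(t^{-3/2}))\sqrt t\,X_t$. So $\sqrt{2t}\,\mu^t$ converges, and the limit has Gram matrix $\Pi^{-1}B^\top B\Pi^{-1}=\Pi^{-1}-\one\one^\top$.

Let $1+\Delta=\sum_j\pi_j\exp(\mu_j^\top Z-\|\mu_j\|^2/2)$ be the likelihood ratio at $\mu=\mu^t$. Then $\E\Delta=0$ and
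\[
\E\Delta^2=\sum_{i,j}\pi_i\pi_j\big(e^{\mu_i^\top\mu_j}-1\big)=\|\bar\mu\|^2+\tfrac12\|\mu^\top\Pi\mu\|^2+O(t^{-3})=\frac{k-1+o(1)}{8t^2}.
\]
In every $L^q$ with $q<\infty$, we have $\Delta=O(1/t)$ and $(1+\Delta)^{-1}=O(1)$. Hence the divergence is $-\E\log(1+\Delta)=\frac12\E\Delta^2+O(t^{-3})$. \qed
\end{proof}

\section{Finite-Sample Analysis}\label{sec:sample}

Appendix~\ref{app:perturb} proves the following perturbation bound. For each compact $\mathcal K'\subset\Omega$ there is $C$ such that, if $n\ge C\log(2/\delta)$, then with probability at least $1-\delta$ the operator $M_n$ is defined on $\mathcal K'$ and
\begin{equation}\label{eq:perturb}
\sup_{\mu\in\mathcal K'}\|M_n(\mu)-M(\mu)\|\le\varepsilon_n:=C\sqrt{\log(2/\delta)/n}.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:sample}]
Let $\mathcal U\subset\Omega$ be the closed $\varepsilon_0$-neighborhood of $\cS$. The open sets $\{\mu:\dist(M^t(\mu),\cS)<\varepsilon_0/2\}$ increase with $t$, and they cover $\mathcal K$ by Theorem~\ref{thm:main}. So one of them, with index $t_0$, contains $\mathcal K$. Apply \eqref{eq:perturb} to a compact neighborhood $\mathcal K'\subset\Omega$ of $\mathcal U\cup\bigcup_{t\le t_0}M^t(\mathcal K)$.

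By enlarging the constant in the lower bound on $n$, we can make $\varepsilon_n$ as small as we wish. Uniform continuity of $M$ on $\mathcal K'$ then ensures that the first $t_0$ sample iterates stay in $\mathcal K'$ and that $\hat\mu^{t_0}\in\mathcal U$. We also arrange that $\varepsilon_n\le(1-\kappa)\varepsilon_0$. By Lemma~\ref{lem:local}, the later iterates remain in $\mathcal U$ and satisfy
\[
\dist(\hat\mu^{t+1},\cS)\le\kappa\dist(\hat\mu^t,\cS)+\varepsilon_n .
\]
Thus $\dist(\hat\mu^t,\cS)\le\kappa^{t-t_0}\varepsilon_0+\varepsilon_n/(1-\kappa)$. Both claims follow, since $\max F-F\le C\dist(\cdot,\cS)^2$ on $\mathcal U$. \qed
\end{proof}

\section{Proof of the Volume Inequality}\label{app:volume}

We first prove an inequality for two centers in the presence of all the others. At a fixed point it bounds the effective resistance between them. Summing over pairs gives $J\ge1$, and the equality case identifies the simplex. The tool is Pr\'ekopa's theorem \cite{prekopa}: if $\Gamma(u,x)$ is jointly log-concave, then $\int\Gamma(u,x)\,dx$ is log-concave in $u$.

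Suppose that $\mu_1\ne\mu_2$. Write $\mu_1-\mu_2=2r\eta$ with $r>0$ and $\|\eta\|=1$, and put $m=\eta^\top(\mu_1+\mu_2)/2$. We use the coordinates
\[
x=(m+y)\eta+z,\qquad y\in\R,\quad z\in\eta^\perp .
\]
The two centers have $y=\pm r$, and they are exchanged by the reflection $\cR:(y,z)\mapsto(-y,z)$. Define
\[
\alpha_1=\E[w_1y],\qquad\alpha_2=-\E[w_2y],\qquad c=r/\tau,\qquad g(y)=c^{-1}\log\cosh(cy),
\]
with $g(y)=|y|$ if $\tau=0$. At a fixed point, $\alpha_1=rp_1$ and $\alpha_2=rp_2$.

\begin{lemma}\label{lem:pair}
Let $\tau\ge0$ and $\mu\in\Omega$ with $\mu_1\ne\mu_2$.
\begin{enumerate}
\item[(a)] If $\alpha_1,\alpha_2>0$, then $r\,f^\top Lf\ge(f_1-f_2)^2/(\alpha_1^{-1}+\alpha_2^{-1})$ for all $f\in\R^k$.
\item[(b)] If $f=e_1/p_1-e_2/p_2$ and $\chi\in C_c^2(\R\times\eta^\perp)$ satisfies $\|\nabla\chi\|\le1$, then
\[
r\,f^\top Lf\ge\frac{\alpha_1}{p_1^2}+\frac{\alpha_2}{p_2^2}+\frac14\Big(\E\Big[\Big(\frac{w_1}{p_1}-\frac{w_2}{p_2}\Big)\chi(g(y),z)\Big]\Big)^2 .
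\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}, all terms converge as $\tau\downarrow0$ when the centers are distinct. So we may assume $\tau>0$. The idea is to add a coordinate $s$ and to replace the Gaussian factor $e^{-y^2/2}$ by a log-concave function of $s$ that agrees with it on the curve $s=g(y)$.

\paragraph{Step 1. The new factor.}
Define $\omega$ on $[0,\infty)$ by $\omega(g(y))=y^2/2$, and put $\vartheta=g'(y)=\tanh(cy)$. With $u=cy>0$,
\[
\omega'(g(y))=\frac y\vartheta>0,\qquad
\omega''(g(y))=\frac{\cosh u\,(\sinh u\cosh u-u)}{\sinh^3u}\ge\frac23 .
\]
The last bound holds because the numerator is $\cosh u\int_0^u2\sinh^2\ge\int_0^u2\sinh^2\cosh=\frac23\sinh^3u$. Extend $\omega$ by $s/c+s^2/3$ for $s<0$. Then $\omega$ is $C^1$, its derivative grows at most linearly, and $\omega(s)-s^2/3$ is convex.

\paragraph{Step 2. A log-concave function.}
Define affine functions $h_j$ by $e^{ch_j}=\varphi_j/\sqrt{\varphi_1\varphi_2}$. Then $h_1=y$, $h_2=-y$, and $w_j$ is proportional to $e^{ch_j}$. For $f\in\R^k$ set
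\[
g^f=\frac1c\log\Big(\frac12\sum_{j\le2}e^{c(h_j+f_j)}\Big),\qquad
U^f=\frac1c\log\Big(\frac12\sum_{j\ge3}e^{c(h_j+f_j)}\Big).
\]
Both are jointly convex in $(f,y,z)$, and $g^0=g$. With $K(u)=1/(1+e^{-cu})$, define
\begin{equation}\label{eq:Q}
Q(f,\zeta)=\E\Big[e^{y^2/2}\int_{g^f}^\infty K(s-U^f)\,e^{-\omega(s)+\zeta\chi(s,z)}\,ds\Big].
\end{equation}
For part (a) take $\chi=0$. If $k=2$, read $K\equiv1$ and omit all terms involving $U$. Near $(f,\zeta)=0$, the expression in brackets and its first two derivatives are bounded by $Ce^{C|y|}$, so we may differentiate under the expectation. Subscripts on $Q$ denote directional derivatives at the origin.

The weight $e^{y^2/2}\phi(x)$ is proportional to $e^{-my-\|z\|^2/2}$. The region $s\ge g^f$ is convex in $(f,y,z,s)$. The factor $K(s-U^f)$ is log-concave, since $\log K$ is concave and increasing. Finally,
\[
s^2/3+\|z\|^2/2-\zeta\chi(s,z)+3\zeta^2/2
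\]
is jointly convex for small $|\zeta|$. Indeed, its Hessian in $(s,z)$ is at least $I/3$, its mixed derivative $-\nabla\chi$ has norm at most $1$, and its second derivative in $\zeta$ is $3$. By Pr\'ekopa's theorem, $\log Q-3\zeta^2/2$ is concave near the origin.

Since $(\log Q)_{\zeta\zeta}$ is a variance, it is nonnegative. So if $Q_f=0$, the Hessian in the directions $f$ and $\zeta$ gives $-Q_{ff}\ge Q_{f\zeta}^2/(3Q)$. Substituting $s=g(u)$ and using $K,g'\le1$, we find
\[
Q(0,0)\le\E\Big[e^{y^2/2}\int_{|y|}^\infty e^{-u^2/2}du\Big]\le\int_0^\infty e^{-u^2/2}du<\frac43 .
\]
Therefore
\begin{equation}\label{eq:prekopa}
Q_f=0\quad\Longrightarrow\quad-Q_{ff}\ge\tfrac14Q_{f\zeta}^2\ge0 .
\end{equation}

\paragraph{Step 3. The second derivative.}
Let $\Theta(g,U)=\int_g^\infty K(s-U)e^{-\omega(s)}ds$ and $W=w_1+w_2$. At $f=0$ we have $K(g-U)=W$ and $K'(g-U)=cW(1-W)$. Also $e^{\omega(g)}=e^{y^2/2}$, and $\omega'>0$ on $[g,\infty)$. Hence
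\begin{gather*}
-e^{y^2/2}\Theta_g=W,\qquad 0\le-e^{y^2/2}\Theta_U\le1-W,\qquad e^{y^2/2}\Theta_{gU}=cW(1-W),\\
e^{y^2/2}\Theta_{gg}=Wy/\vartheta-cW(1-W),\qquad e^{y^2/2}\Theta_{UU}\ge-cW(1-W).
\end{gather*}
The last bound follows from $\Theta_{UU}=-K'(g-U)e^{-\omega(g)}+\int_g^\infty K'(s-U)\,\omega'e^{-\omega}ds$.

Let dots denote derivatives of $g^{\varepsilon f}$ and $U^{\varepsilon f}$ at $\varepsilon=0$. Then $\dot g$ and $\dot U$ are the conditional means of $f_j$ under $w$, given $j\le2$ and $j\ge3$ respectively. The corresponding conditional variances are $\ddot g/c$ and $\ddot U/c$. The chain rule gives
\[
-Q_{ff}\le\E\big[W\ddot g+(1-W)\ddot U+cW(1-W)(\dot g-\dot U)^2\big]-\E\Big[W\frac y\vartheta\,\dot g^2\Big].
\]
By the law of total variance, the first expectation is $c\,\E[\Var_wf]=r\,f^\top Lf$. For the second, write $f_1=A+D$ and $f_2=A-D$. Since $w_{1,2}=W(1\pm\vartheta)/2$, we have $\dot g=A+D\vartheta$ and
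\[
W\frac y\vartheta\,\dot g^2-y\,(f_1^2w_1-f_2^2w_2)=A^2Wy\Big(\frac1\vartheta-\vartheta\Big)\ge0 .
\]
We conclude that, for every $f\in\R^k$,
\begin{equation}\label{eq:master}
r\,f^\top Lf\ge\alpha_1f_1^2+\alpha_2f_2^2-Q_{ff}.
\end{equation}

\paragraph{Step 4. Conclusion.}
The formulas for $\Theta_g$ and $\Theta_U$ show that $Q_{\one}<0$. Adding a multiple of $\one$ to $f$ changes neither side of (a), so we may assume $Q_f=0$. Then \eqref{eq:prekopa}, \eqref{eq:master} and the Cauchy--Schwarz inequality prove (a). For the vector in (b), we have $Q_f=-\E[f_1w_1+f_2w_2]=0$ and $Q_{f\zeta}=-\E[(f_1w_1+f_2w_2)\chi(g(y),z)]$. So \eqref{eq:prekopa} and \eqref{eq:master} prove (b). \qed
\end{proof}

The effective resistance between $i$ and $j$ is $R_{ij}=\max_{f\notin\R\one}(f_i-f_j)^2/f^\top Lf$.

\begin{corollary}[Resistance Bound]\label{cor:resistance}
Let $0\le\tau<1$. At every fixed point,
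\[
R_{ij}\le\frac1{p_i}+\frac1{p_j}\qquad(i\ne j),
\]
and the inequality is strict if $\mu_i=\mu_j$.
\end{corollary}

\begin{proof}
For distinct centers this is Lemma~\ref{lem:pair}(a). If $\mu_i=\mu_j$, then $\tau>0$ and $w_i=w_j$. Thus $\Var_wf\ge w_i(f_i-f_j)^2/2$, which gives $R_{ij}\le2\tau/p_i<2/p_i$. \qed
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $0\le\tau<1$. A fixed point with $L=P-pp^\top$ belongs to $\cS$.
\end{lemma}

\begin{proof}
The hypothesis says that $\ell_{ij}=p_ip_j$. Take any two indices and label them $1,2$. For $f=e_1/p_1-e_2/p_2$ we have $f^\top Lf=1/p_1+1/p_2=f_1-f_2$. So equality holds in Corollary~\ref{cor:resistance}, and $\mu_1\ne\mu_2$. In Lemma~\ref{lem:pair}(b), the last term must then vanish for every $\chi$. Since $g$ is even and is a homeomorphism of $[0,\infty)$,
\begin{equation}\label{eq:odd}
(w_1/p_1-w_2/p_2)\,\phi\quad\text{is odd under $\cR$, almost everywhere.}
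\end{equation}
We deduce that $p_1=p_2$ and that every other center lies on the bisector $y=0$.

\paragraph{Case $\tau=0$.}
Comparing signs in \eqref{eq:odd} gives $\cR V_1=V_2$. Moreover $\phi/p_1=(\phi\circ\cR)/p_2$ on $V_1$, which forces $m=0$ and $p_1=p_2$. Suppose that some $\mu_l$ with $l\ge3$ has $y>0$. For $x\in V_2$ with $y<0$,
\[
\|x-\mu_2\|=\|\cR x-\mu_1\|\le\|\cR x-\mu_l\|<\|x-\mu_l\|.
\]
So $V_2\cap V_l$ lies in $\{y=0\}$. It also lies in the bisector of $\mu_2$ and $\mu_l$, which is a different hyperplane. Hence $\ell_{2l}=0$, contrary to $\ell_{2l}=p_2p_l$. The case $y<0$ is symmetric.

\paragraph{Case $0<\tau<1$.}
On the bisector $w_1=w_2>0$, so \eqref{eq:odd} gives $p_1=p_2$. This applies to all pairs. Thus $p_j=1/k$, and $p^\top\mu=0$ becomes $\sum_j\mu_j=0$. Since $\varphi_1-\varphi_2$ is odd, \eqref{eq:odd} now says that
\[
\sum_j\frac{\varphi_j(x)}{\phi(x)}=\sum_jC_j\exp\Big(-\frac{1-\tau}{2\tau}\Big\|x-\frac{\mu_j}{1-\tau}\Big\|^2\Big),\qquad C_j>0,
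\]
is invariant under $\cR$. Distinct translates of a Gaussian are linearly independent, so $\cR$ permutes the points $\mu_j/(1-\tau)$. It therefore fixes their average, the origin. Consequently $\phi$ and $\sum_j\varphi_j$ are both invariant. For $l\ge3$,
\[
0=\tau(\ell_{1l}-\ell_{2l})=\int_{y>0}\frac{(\varphi_1-\varphi_2)(\varphi_l-\varphi_l\circ\cR)}{(\sum_j\varphi_j)^2}\,\phi\,dx .
\]
The integrand has the sign of the $y$-coordinate of $\mu_l$, so that coordinate is zero.

\medskip
In both cases each center is equidistant from any two others, and $\sum_j\mu_j=0$. So $\mu$ is a centered regular simplex. Its circumradius is $\rho$ by Proposition~\ref{prop:radius}. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:volume}]
Let $u^1,\dots,u^{k-1}$ be $P$-orthonormal solutions of $Lu^a=\lambda_aPu^a$. Then $p^\top u^a=0$, so $\sum_{i<j}p_ip_j(u^a_i-u^a_j)^2=1$. Expanding $f$ in these eigenvectors gives $R_{ij}=\sum_a(u_i^a-u_j^a)^2/\lambda_a$. By Corollary~\ref{cor:resistance},
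\[
\sum_{a=1}^{k-1}\frac1{\lambda_a}=\sum_{i<j}p_ip_jR_{ij}\le\sum_{i<j}(p_i+p_j)=k-1 .
\]
The arithmetic--geometric mean inequality gives $J=\prod_a\lambda_a\ge1$. Equality forces every $\lambda_a=1$, that is, $L=P-pp^\top$. In that case $\mu\in\cS$ by Lemma~\ref{lem:rigid}. \qed
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:radius}}\label{app:radius}

Put $\sigma=\varrho\sqrt{k/(k-1)}$. The vector $\mu Z$ has the law of $\sigma(\xi-\bar\xi\one)$, where $\bar\xi$ is the average of the $\xi_j$. By symmetry $P=I/k$ and all $\ell_{ij}$ are equal. So \eqref{eq:linear} gives $M(\mu)=\gamma\mu$ with $\gamma=\frac k{k-1}\tr L$.

If $\tau=0$, then $\gamma\varrho^2=\sum_jp_j\mu_j^\top M_j(\mu)=\E\max_j\mu_j^\top Z=\sigma\,\E\max_j\xi_j$. This proves all the claims.

If $\tau>0$, then $\tr L=(1-\E\sum_jw_j^2)/\tau$. Put $\beta=\sigma/\tau$ and $\Lambda(\beta)=\log\sum_je^{\beta\xi_j}$. Then $\sum_jw_j^2$ has the law of $\exp(\Lambda(2\beta)-2\Lambda(\beta))$. Almost surely $\Lambda$ is strictly convex, so this expression has positive derivative for $\beta>0$. It increases from $1/k$ to $1$. Hence $\gamma'<0$, and $\gamma$ decreases from $1/\tau>1$ to $0$. \qed

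\section{Population EM Properties}\label{app:em}

\subsection{The EM operator: proof of Lemma~\ref{lem:basic}}

For $\tau>0$ we have $\nabla_xw_i=\tau^{-1}\sum_jw_iw_j(\mu_i-\mu_j)$. Gaussian integration by parts gives $\E[w_iZ]=\sum_j\ell_{ij}(\mu_i-\mu_j)$. For $\tau=0$ the same identity is the divergence theorem on $V_i$. The new centers are then distinct, because each lies in the interior of its cell. In both cases, differentiating under the expectation gives $\nabla_{\mu_i}F=\E[w_i(Z-\mu_i)]$. This proves \eqref{eq:linear}.

Jensen's inequality for $\tau>0$, or keeping the old assignment for $\tau=0$, gives
\[
F(\mu')-F(\mu)\ge\tfrac12\sum_j\E\big[w_j(\|Z-\mu_j\|^2-\|Z-\mu_j'\|^2)\big],
\]
which is \eqref{eq:ascent}. The graph is complete for $\tau>0$. It is connected for $\tau=0$, since a generic segment between two cells crosses only facets. Hence $\ker L=\R\one$.

Continuity of $P$, continuity of $L$ for $\tau>0$, and the limit of $w$ are immediate. For the remaining claims, let the centers be distinct and use the coordinates of Section~\ref{app:volume}. For $l\ge3$, the bisector of $\mu_1,\mu_l$ differs from that of $\mu_1,\mu_2$. So almost no point of $\{y=0\}$ is tied with a third center. Dominated convergence on this hyperplane shows that $\ell_{12}$ is continuous when $\tau=0$. For equal weights,
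\[
\frac{w_1w_2}{\tau}=\frac{W^2}{2r}\cdot\frac{c}{2\cosh^2(cy)},\qquad W=w_1+w_2,
\]
and unequal weights only add a constant to $cy$. The last factor integrates to $1$ in $y$. After the substitution $y=u/c$, the function $W$ tends, for almost every $z$, to the indicator that $(0,z)\in V_1\cap V_2$. Dominated convergence gives the limit of $\ell_{12}$ as $\tau\downarrow0$. \qed

\subsection{Compactness of orbits: proof of Lemma~\ref{lem:compact}}

\paragraph{Step 1. The orbit is bounded.}
Suppose that $\mu_i$ is a nearest center to a point $x$. Then $w_i(x)\ge\pi_i$. Since $w_i\le1$, the mode $x^*$ of $w_i\phi$ satisfies $\|x^*\|^2\le\|x\|^2+2\log(1/\pi_i)$. As $w_i$ is log-concave, $w_i\phi$ equals $\phi(\cdot-x^*)$ times a function that is nonincreasing along rays from $x^*$. The normalized density therefore has second moment at most $d$ about $x^*$. Hence $\|M_i(\mu)\|\le\|x\|+C$, with $C$ depending only on $d$ and $\pi$.

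Label the centers so that their norms are $N_1\le\dots\le N_k$, and let $N_j^+$ be the sorted norms after one step. Taking $x=0$ gives $N_1^+\le C$. For $j\ge2$, let $x$ be the point of the segment $[0,\mu_j]$ with norm $(N_{j-1}+N_j)/2$. It is at least as close to $\mu_j$ as to any of $\mu_1,\dots,\mu_{j-1}$, so it has a nearest center of index at least $j$. Each of $\mu_1,\dots,\mu_{j-1}$ is a nearest center to itself. Thus
\[
N_j^+\le\tfrac12(N_{j-1}+N_j)+C .
\]
By induction on $j$, every $N_j$ is bounded along the orbit.

\paragraph{Step 2. For $\tau=0$ the centers stay separated.}
On compact domains this is due to \cite{ejr}; we give a direct argument. We show by induction on $j\le k$ that there is $\delta_j\in(0,1]$ such that, for all large $t$, some $j$ centers of $\mu^t$ have mutual distances at least $\delta_j$. The case $j=1$ is trivial. Let $a_1,\dots,a_j$ be such centers, with $j<k$ and $\delta=\delta_j$. Note that a cell meeting the open ball $B(a_i,\varepsilon)$ has its center in $B(a_i,2\varepsilon)$.

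Suppose first that some center $a_{j+1}$ is at distance at least $\delta/8$ from $a_1,\dots,a_j$. Then the $j+1$ balls $B(a_i,\delta/32)$ meet disjoint families of cells. In each ball, some cell occupies at least $1/k$ of the volume.

Otherwise every center is within $\delta/8$ of some $a_i$, and we may assume that a center $b\ne a_1$ is within $\delta/8$ of $a_1$. The $j$ balls $B(a_i,\delta/4)$ meet disjoint families of cells. A cell meeting the first ball has its center within $\delta/8$ of $a_1$. It lies on one side of the bisector between that center and $a_1$ (or $b$, if the center is $a_1$), and this bisector passes within $\delta/16$ of $a_1$. So every cell misses a fixed fraction of the first ball, and two different cells must each occupy a fixed fraction of it. Each of the other balls supplies one more such cell.

In either case, by Step 1, there are $j+1$ cells of Gaussian mass at least some $\delta'\in(0,1]$ that does not depend on $t$. A slab of width $\delta'$ has mass less than $\delta'/2$. So the centroid of such a cell is at distance at least $\delta'/2$ from any hyperplane that has the cell on one side. These $j+1$ centroids are thus $\delta'$-separated, which completes the induction.

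\paragraph{Step 3. Limit points.}
The orbit lies in a compact subset of $\Omega$, on which all $p_j\ge p_0>0$. By \eqref{eq:ascent}, $F(\mu^{t+1})-F(\mu^t)\ge\frac{p_0}2\|\mu^{t+1}-\mu^t\|^2$. Since $F\le0$, the steps tend to zero. As $M$ is continuous, every limit point is fixed. \qed

\subsection{Local contraction: proof of Lemma~\ref{lem:local}}\label{app:local}

Smoothness of $F$ is clear for $\tau>0$. For $\tau=0$ it holds near $\cS$ because the differences $\|Z-\mu_j\|^2-\|Z-\mu_k\|^2$, $j<k$, form a nondegenerate Gaussian vector whose parameters depend smoothly on $\mu$.

Fix $\nu\in\cS$ and let $H=\nabla^2F(\nu)$. At $\nu$ we have $P=I/k$ and $L=P-pp^\top$, and \eqref{eq:linear} gives $DM(\nu)=I+kH$. Theorem~\ref{thm:main}(a) and \eqref{eq:ascent} give $-I/k\preceq H\preceq0$. The tangent space $\mathcal T$ of $\cS$ at $\nu$ consists of infinitesimal rotations and lies in $\ker H$.

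It suffices to prove that $\ker H=\mathcal T$. Indeed, $DM(\nu)$ then has norm less than $1$ on $\mathcal T^\perp$, and $\mu-\nu\in\mathcal T^\perp$ when $\nu$ is nearest to $\mu$. The lemma follows from a first-order expansion, which is uniform in $\nu$ by orthogonal invariance.

\paragraph{Step 1. Reduction by symmetry.}
Each permutation of the vertices is realized by an orthogonal map that fixes the orthogonal complement of their span. Combined with relabeling, this gives an action of the symmetric group on perturbations $v=(v_j)$ that preserves $H$ and $\mathcal T$.

An invariant perturbation has the form $v_j=a\nu_j+v_0$, with $v_0$ orthogonal to the vertices. Translating all centers by $v_0$ does not change $w$. So \eqref{eq:linear} and Proposition~\ref{prop:radius} give $k(Hv)_j=a\rho\gamma'(\rho)\nu_j-v_0$, which vanishes only if $v=0$.

We show below that any element of $\ker H$ that is odd under a transposition lies in $\mathcal T$. Then every $v\in\ker H$ agrees modulo $\mathcal T$ with its images under transpositions, and hence with its group average. That average is invariant and lies in $\ker H$, so it is zero, and $v\in\mathcal T$.

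Consider the transposition of $1$ and $2$, and use the notation of Section~\ref{app:volume}, now with $m=0$. An odd perturbation has $v_j\in\R\eta$ for $j\ge3$, and $v_{1,2}=a\eta\pm v'$ with $v'\perp\eta$. Subtracting the rotation generated by $(v'\eta^\top-\eta v'^\top)/r$ removes $v'$. So it remains to show that $H[v,v]<0$ for
\[
v_j=(a+rb_j)\eta,\qquad b_1=b_2=0,\qquad(a,b)\ne0 .
\]

\paragraph{Step 2. The Hessian in terms of $Q$.}
For $j\ge3$, the functions $h_j=(\nu_j-\frac{\nu_1+\nu_2}2)^\top z/r$ are linearly independent linear forms in $z$. Adding $b_j$ to $h_j$ therefore amounts to translating $z$. Let $w^b$ be the resulting assignments, and put
\[
G(y,b)=\tau\,\E_z\log\sum_je^{c(h_j+b_j)},
\]
read as $r\,\E_z\max_j(h_j+b_j)$ if $\tau=0$. This function is smooth in $b$. Its gradient in $b$ is $r\,\E_z[w^b]$, and $\partial_yG=r\,\E_z[w_1^b-w_2^b]$. The derivative of $\E[w^{\varepsilon b}]$ at $\varepsilon=0$ is $rLb$. For $\tau=0$ this holds because the facet $V_i\cap V_j$ moves with normal speed $r(b_i-b_j)/\|\nu_i-\nu_j\|$.

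Let $e=e_1+e_2$. For $\tau>0$, write $Q(f)=Q(f,0)$ as in \eqref{eq:Q}. For $\tau=0$, define
\[
Q(b+\alpha e)=\E\big[2(y-\alpha)_+\one\{y\ge h_j+b_j\text{ for all }j\ge3\}\big].
\]
In both cases $Q(b)=\E[y(w^b_1-w^b_2)]$. For $\tau>0$, this follows by integrating first over $y$ in \eqref{eq:Q} and then substituting $s=g(y)$. Gaussian integration by parts now gives
\begin{equation}\label{eq:GQ}
\E[(y^2-1)G(y,b)]=\E[y\,\partial_yG]=rQ(b).
\end{equation}
Let $b^2$ be the entrywise square and $\bar b=p^\top b$. Translating $Z$ by $\varepsilon a\eta$, we find
\[
F(\nu+\varepsilon v)=\mathrm{const}-\tfrac12\varepsilon^2a^2+\E\big[e^{-\varepsilon ay-\varepsilon^2a^2/2}\,G(y,\varepsilon yb-\tfrac12\varepsilon^2rb^2)\big].
\]
With subscripts again denoting directional derivatives at $b=0$, it follows that
\[
H[v,v]=\E[y^2G_{bb}]-r^2p^\top b^2-2a\,\E[y^2G_b]+a^2\E[(y^2-1)G]-a^2 .
\]
Here $\E G_b=r\bar b$ and $\E G_{bb}=r^2b^\top Lb=r^2(p^\top b^2-\bar b^2)$. Together with \eqref{eq:GQ}, this gives
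\begin{equation}\label{eq:H}
H[v,v]=r(Q_{bb}-2aQ_b+a^2Q)-(a+r\bar b)^2 .
\end{equation}

\paragraph{Step 3. Completing a square.}
Put $q=2/k$. The derivative of $Q(b+\alpha e)$ in $\alpha$ at $\alpha=0$ is $-\E[w_1^b+w_2^b]$. Hence, at the origin,
\[
Q=qr,\qquad Q_e=-q,\qquad Q_{eb}=-r\,e^\top Lb=qr\bar b .
\]
If $\tau=0$, then $Q_{ee}=2\int_{V_1\cap V_2}\phi\,d\mathcal H^{d-1}=4r\ell_{12}=rq^2$. If $\tau>0$, the formula for $\Theta_{gg}$ gives
\[
Q_{ee}=\E[Wy/\vartheta]-r\,e^\top Le>\E[Wy\vartheta]-rq(1-q)=rq^2 .
\]
Set $\theta=Q_b/Q-a$ and $u=b+r\theta e$. Then $u\ne0$, because $(a,b)\ne0$. Also $Q_u=aQ$, and so
\[
Q\,(\log Q)_{uu}\ge Q_{bb}+2qr^2\theta\bar b+q^2r^3\theta^2-a^2Q .
\]
Substituting this into \eqref{eq:H} yields
\begin{equation}\label{eq:square}
H[v,v]\le rQ\,(\log Q)_{uu}-(qr^2\theta+a+r\bar b)^2 .
\end{equation}

\paragraph{Step 4. Strictness.}
If $\tau>0$ and $\theta\ne0$, then \eqref{eq:square} is strict. Since $Q$ is log-concave, $H[v,v]<0$.

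In the remaining cases, a shift along $u$ is a translation of the Gaussian variables: of $(y,z)$ if $\tau=0$, and of $z$ if $\tau>0$ and $\theta=0$. The integrand is log-concave in these variables, after integrating out $y$ and $s$ in the second case. Integrate out the directions orthogonal to the translation. By Pr\'ekopa's theorem, after rescaling $\varepsilon$,
\[
Q(\varepsilon u)=\int_\R\Gamma(s)\phi(s-\varepsilon)\,ds
\]
with $\Gamma$ log-concave. The second derivative of the logarithm at $0$ is $\Var(Y)-1$, where $Y$ has density proportional to $\Gamma\phi$.

The increasing map $T$ that transports $\cN(0,1)$ to such a law is $1$-Lipschitz \cite{caffarelli}. Hence $\Var(Y)=\frac12\E(T(\xi_1)-T(\xi_2))^2\le1$, with equality only if $T$ is a translation. In that case $Q(\varepsilon u)=Q(0)e^{\beta\varepsilon}$ for some $\beta\in\R$. But $Q(\varepsilon u)$ grows at most linearly, so $\beta=0$. This is impossible, because $Q(\varepsilon u)$ tends to $0$ in one direction: as $\varepsilon\theta\to+\infty$ if $\theta\ne0$, and otherwise as $\varepsilon b_j\to+\infty$ for any $j$ with $b_j\ne0$. Therefore $(\log Q)_{uu}<0$, and \eqref{eq:square} gives $H[v,v]<0$. \qed

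\section{Perturbation Bound}\label{app:perturb}

We prove \eqref{eq:perturb}. Consider the functions $w_j(x)$ and $w_j(x)x_i$, for $j\le k$, $i\le d$ and $\mu\in\mathcal K'$. They have the sub-Gaussian envelope $1+\|x\|$. Let $D_n$ be the supremum over this class of the absolute difference between the sample mean and the expectation.

For $\tau=0$ the class is VC-subgraph, since each cell is an intersection of $k-1$ half-spaces. For $\tau>0$ its members are Lipschitz in $\mu$ with constant $C(1+\|x\|)^2$. The maximal inequalities for these two kinds of classes give $\E D_n\le C/\sqrt n$ \cite[Theorems 2.7.11, 2.14.1 and 2.14.2]{vdvw}. By \cite[Theorem 2.14.5]{vdvw}, the sub-Gaussian norm of $\sqrt n\,D_n$ is at most a constant times the sum of its mean and the sub-Gaussian norm of the envelope. So $D_n\le C\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta$.

On $\mathcal K'$ we have $p_j\ge p_0>0$ and $\|\E[w_jZ]\|\le\sqrt d$. If $n\ge C\log(2/\delta)$ with $C$ large, then $D_n\le p_0/2$ on this event. The denominators in $M_n$ are then at least $p_0/2$, and $\|M_n-M\|\le CD_n$ throughout $\mathcal K'$. \qed

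\end{document}
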